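# Function Approximation for Parametric Convex Optimization with Arbitrarily Many Test Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Marchi, Dreves, Gerdts, Gottschalk and Rogovs approximate the solution function of a parametric program by minimizing a KKT residual over a span of basis functions, and they prove that stationary points are global minima. Their theorem needs a rank condition that allows no more test parameters than basis functions, and further conditions at the unknown stationary point. We show that the rank condition cannot be dropped for their objective, and we remove it for convex programs by changing the objective. For convex programs with $C^2$ data and a known bound on a selection of KKT points, we give an explicit least-squares problem whose Clarke stationary points are global minima for every basis and every set of test parameters. No further constraint qualification or second-order condition is needed. After an explicit projection, the KKT residual of every stationary point is at most a constant times the best approximation error. The same holds for the primal error if the objective is strongly convex. For $C^3$ data, under a definiteness condition and linear independence of the active constraints, we construct a second objective that is differentiable and strongly convex for suitable penalty parameters.

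**Keywords** Parametric optimization · Function approximation · Oversampling · Global minima · Quasi-optimality

**Mathematics Subject Classification** 90C31 · 90C25 · 65D15

## 1 Introduction

We study how to approximate the primal and dual solutions of a parametric convex program, as functions of the parameter, without solving individual instances. De Marchi et al. [5] insert a combination of $K$ basis functions into the Fischer–Burmeister form of the KKT conditions and minimize the squared residual at $N$ test parameters. Their main result [5, Theorem 3.1] says that every stationary point yields KKT points at all test parameters. It assumes that the basis can interpolate arbitrary data, so that $N\le K$. It also imposes definiteness and rank conditions at the stationary point itself. These can fail for a strongly convex problem with one quadratic constraint [5, Example 3.2].

Two lines of earlier work bear on these restrictions. The first concerns residual minimization. For a single problem, Facchinei et al. [9] obtain stationarity results by keeping the multipliers nonnegative. Such results transfer to the parametric setting when the test parameters decouple, which they do not for $N>K$. Wu et al. [17] justify a KKT loss for parametric quadratic programs by an error bound, which concerns small residuals rather than stationary points. Esteve-Yagüe et al. [8] characterize stationary residuals for linear differential equations. Their criterion for a vanishing residual in the nonlinear case is again a range condition. For linear and convex quadratic programs the duality gap gives a convex residual, but this classical device needs an explicit dual problem.

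The second line concerns projected, or Galerkin, equations; see Bertsekas [1] and Gordon [11]. The error bounds in [11] rest on a contraction property, which is obtained from strong monotonicity. The KKT map of a constrained problem is never strongly monotone.

In this paper we treat arbitrary $N$ and $K$, and even a continuum of test parameters. We prove the following.

- Whenever the rank condition of [5] fails and the basis functions have no common zero at a test parameter, the objective of [5] has a non-global local minimum for some strongly convex problem (Proposition 3.1).
- For convex programs with $C^2$ data and a known bound on a selection of KKT points, all Clarke stationary points of a new least-squares problem are global minima (Theorem 3.1, our main result). Its residual evaluates the problem functions and their first derivatives at one point per test parameter. Under the rank condition, the conclusion of [5, Theorem 3.1] follows without its other hypotheses.
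- For $C^3$ data, under a definiteness condition and linear independence of the active constraints, there is a differentiable and strongly convex objective that is a plain sum over the test parameters (Theorem 3.2).
- In both cases the stationary points are quasi-optimal, with constants independent of the basis and the test parameters (Theorem 4.1).

These gains have a price. We assume convexity, whereas [5] also covers nonconvex problems if its conditions hold at the stationary point. Our objectives contain constants that must be chosen from bounds on the problem, and the first objective is only locally Lipschitz.

Section 2 defines the residual. Section 3 contains the results on global minima and Section 4 the error estimates. Examples follow in Section 5, and Section 6 concludes.

## 2 Problem Setting

For $p$ in a compact set $P\subset\mathbb R^{n_p}$ consider

$$\min_x f(x,p)\quad\text{s.t.}\quad g(x,p)\le0,\quad h(x,p)=0, \tag{1}$$

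with $n_x\ge1$ variables, $n_g$ inequalities and $n_h$ equations. Put $m:=n_x+n_g+n_h$, $z=(x,\lambda,\mu)$ and $L:=f+\lambda^\top g+\mu^\top h$. We write $J_xg$ for the Jacobian, $\nabla_xg$ for its transpose and $(\cdot)^+$ for the positive part. Norms are Euclidean or spectral, and a fixed $p$ is often omitted. The KKT points are the zeros of

$$F(z,p):=\Big(\nabla_xL,\ h,\ \big(\varphi(-g_j,\lambda_j)\big)_j\Big),\qquad \varphi(a,b):=\sqrt{a^2+b^2}-a-b .$$

Let $\Psi_1,\dots,\Psi_K$ be continuous real functions on $P$. Weights $w^k\in\mathbb R^m$ define

$$\tilde z(p)=(\tilde x(p),\tilde\lambda(p),\tilde\mu(p)):=\sum_{k=1}^Kw^k\Psi_k(p).$$

For distinct test parameters $p_1,\dots,p_N$, the objective of [5] is

$$R(w):=\frac12\sum_{i=1}^N\|F(\tilde z(p_i),p_i)\|^2 .$$

The *rank condition* of [5] requires $(\Psi_k(p_i))\in\mathbb R^{K\times N}$ to have rank $N$.

We describe the test parameters by a Borel probability measure $\nu$ on $P$, for instance the uniform measure on $\{p_1,\dots,p_N\}$. The inner product and norm of $L^2(\nu;\mathbb R^m)$ carry the subscript $\nu$. The functions $\tilde z$ form a finite-dimensional subspace $V$, with orthogonal projection $\Pi$. For finitely many test parameters, the rank condition means that $\Pi$ is the identity.

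**Assumption 1.** The functions $f,g,h$ and their first and second derivatives in $x$ are continuous in $(x,p)$. For each $p\in P$, the functions $f(\cdot,p)$ and $g_j(\cdot,p)$ are convex and $h(\cdot,p)$ is affine. There is a Borel map $z^*=(x^*,\lambda^*,\mu^*)$ with $F(z^*(p),p)=0$ and $\|z^*(p)\|\le\frac12$ for all $p\in P$.

The number $\frac12$ is a normalization. If a bound $\|z^*(p)\|\le\rho/2$ is known, replace $f,g,h$ by $\rho^{-2}f(\rho x,p)$, $\rho^{-1}g(\rho x,p)$, $\rho^{-1}h(\rho x,p)$. This divides all KKT points by $\rho$. For $P=\{p_1,\dots,p_N\}$, every large $\rho$ works as soon as each instance has a KKT point. Solutions and multipliers need not be unique or continuous in $p$.

Let $D:=\{z\mid\lambda\ge0\}$ and $C:=\{z\in D\mid\|z\|\le1\}$. The Euclidean projection onto $C$ is

$$\pi(z)=\frac{(x,\lambda^+,\mu)}{\max\{1,\|(x,\lambda^+,\mu)\|\}} .$$

The KKT map and the skew-symmetric part of its Jacobian are

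$$S(z):=\begin{pmatrix}\nabla_xL\\-g\\-h\end{pmatrix},\qquad A(x):=\begin{pmatrix}0&\nabla_xg&\nabla_xh\\-J_xg&0&0\\-J_xh&0&0\end{pmatrix}.$$

Choose $M\ge1$ such that $\|A\|\le M$ and $\|\nabla^2_{xx}f\|+\sum_j\|\nabla^2_{xx}g_j\|\le M$ for $\|x\|\le1$ and $p\in P$. Fix

$$\kappa:=\frac1{1000\,m},\qquad 0<\tau\le\frac{\kappa}{4M},\qquad\theta:=\tau M. \tag{2}$$

These constants are not optimized. Given $z\in\mathbb R^m$, set

$$y:=\pi(z),\qquad \bar y:=\pi(y-\tau S(y)),\qquad n:=z-y,\qquad r:=y-\bar y,\qquad s:=\|r\|.$$

Whenever these quantities are in use, we write $y=(x,\lambda,\mu)$, $\bar y=(\bar x,\bar\lambda,\bar\mu)$ and $r=(r_x,r_\lambda,r_\mu)$. With $\vartheta_j:=\bar\lambda_j+s^2$ define

$$W:=r-\tau A(x)r,\qquad T:=s^2\Big(y+\big(0,(\log\vartheta_j)_j,0\big)\Big),\qquad G(z,p):=n+W+\kappa T, \tag{3}$$

where $T:=0$ if $s=0$. We also put $\varrho(z,p):=(\|n\|^2+s^2)^{1/2}$.

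The vector $W$ is modelled on the search directions of He [12] and Solodov and Tseng [14]. Correcting only part of the operator is in the spirit of [2]. The regularization $T$ is weighted by the squared residual, like the Levenberg–Marquardt parameter in [18]. Its logarithmic part will absorb the curvature of constraints whose multipliers are small.

For $u\in V$, let $G(u)$ denote the function $p\mapsto G(u(p),p)$, and use $F(u)$, $\pi(u)$ and $\varrho(u)$ in the same way. Our least-squares problem is

$$\min_w\ \Theta(\tilde z),\qquad\Theta(u):=\frac12\|\Pi G(u)\|_\nu^2=\frac12\sum_k\Big\|\int_P\phi_k(p)\,G(u(p),p)\,d\nu\Big\|^2, \tag{4}$$

where $(\phi_k)$ is an orthonormal basis of the span of the $\Psi_k$ in $L^2(\nu)$.

Stationarity is meant in the sense of Clarke [3]. Thus

$$\Theta^\circ(u;d):=\limsup_{u'\to u,\ t\downarrow0}\frac{\Theta(u'+td)-\Theta(u')}{t},$$

the set $\partial\Theta(u)$ consists of all $\xi\in V$ with $\langle\xi,d\rangle_\nu\le\Theta^\circ(u;d)$ for all $d\in V$, and $u$ is stationary if $0\in\partial\Theta(u)$. The map $w\mapsto\tilde z$ is linear and onto $V$. Hence a stationary weight vector gives a stationary point $\tilde z$ of $\Theta$.

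## 3 Global Minima

We first show that the objective $R$ has to be changed. The counterexample has no constraints, so a different NCP-function would not help.

**Proposition 3.1.** *Suppose that $(\Psi_k(p_i))$ has no zero column and has rank less than $N$. Then there is an unconstrained problem (1) with $n_x=2$, with $f$ smooth and uniformly strongly convex in $x$, and with solution $x^*\equiv0$, for which $R$ has a local minimizer with $R>0=\min R$.*

*Proof.* Let $V_0\subsetneq\mathbb R^N$ be the row space of the matrix. Let $I\neq\emptyset$ be the set of indices whose unit vectors are not in $V_0$. A real vector space is not a finite union of proper subspaces. Hence some $c\in V_0^\perp$ has support exactly $I$, and some element of $V_0$ has no zero entry. Subtracting from the latter suitable multiples of the unit vectors in $V_0$, we get $v\in V_0$ with support $I$.

Let $\psi$ be smooth, even and convex, with $\psi'(t)=1$ for $t\ge\frac12$. Put

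$$f_0(x):=\tfrac12x^\top Qx+5\psi(x_1+x_2),\qquad Q:=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}.$$

This function is strongly convex with minimizer $0$. Near $(1,0)$, the function $R_0:=\frac12\|\nabla f_0\|^2$ is a convex quadratic, and $\nabla R_0(1,0)=Q(6,3)^\top=(0,3)^\top$.

For $i\in I$ set

$$f_i(x):=|c_i/v_i|^{1/2}v_i^2f_0(D_ix/v_i),\qquad D_i:=\operatorname{diag}(1,\operatorname{sign}(c_iv_i)).$$

Then $\frac12\|\nabla f_i(x)\|^2=|c_iv_i|R_0(D_ix/v_i)$. For $i\notin I$ set $f_i(x):=\frac12\|x\|^2$. In both cases $\frac12\|\nabla f_i\|^2$ is convex near $(v_i,0)$ and has gradient $(0,3c_i)$ there.

Let $f(x,p):=\sum_i\chi_i(p)f_i(x)$, where $(\chi_i)$ is a smooth partition of unity with $\chi_i(p_i)=1$. Choose weights with $\tilde x(p_i)=(v_i,0)$ for all $i$. Near these weights $R$ is convex, and its gradient vanishes at them because $c\perp V_0$. So they are a local minimizer. Their value is positive since $v\ne0$, while $R(0)=0$. ∎

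The main theorem rests on a differential inequality for $G$.

**Lemma 3.1.** *Let Assumption 1 hold.*

*(a) $G$ is continuous, and it is Lipschitz in $z$ uniformly in $p$. Moreover,*

$$\|W+\kappa T-r\|\le s/50,\qquad\|G\|\le\tfrac32\varrho,\qquad\|G-z\|\le1.04 .$$

*(b) Along every line $z=z_0+td$, for almost all $t$,*

$$\frac{d}{dt}\langle G(z,p),d\rangle\ \ge\ \frac\kappa8\,\frac{\langle G(z,p),d\rangle^2}{2+\|z\|^2}. \tag{5}$$

*Proof.* Put $U:=W+\kappa T$ and $\Gamma:=5+12\sqrt{n_g}\le13\sqrt m$. By (2), $\kappa\Gamma^2\le0.169$ and $\theta+\kappa\Gamma\le\frac1{50}$. We have $s\le2$ and $s^2\le\vartheta_j\le5$. For $s>0$ let $\omega_j:=\log\vartheta_j+s^2/\vartheta_j$. Then

$$s\le\sqrt{\vartheta_j},\qquad\sqrt{\vartheta_j}\,|\log\vartheta_j|\le4,\qquad\sqrt{\vartheta_j}\,|\omega_j|\le6. \tag{6}$$

(a) The function $(\bar\lambda_j,s)\mapsto s^2\log\vartheta_j$ is continuous on $[0,1]\times[0,2]$. For $s>0$ its partial derivatives $s^2/\vartheta_j$ and $2s\omega_j$ are bounded by (6), so it is Lipschitz. The maps $S$ and $A$ are continuous and uniformly Lipschitz on $C$, and $\pi$ is nonexpansive. This gives the regularity of $G$.

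By (6), $\|T\|\le(2+4\sqrt{n_g})s\le\Gamma s$. Hence $\|U-r\|\le(\theta+\kappa\Gamma)s\le s/50$. The other two bounds follow from $\|G\|\le\|n\|+1.02s$ and $G-z=U-r-\bar y$.

(b) A dot denotes the derivative in $t$. The functions $y,\bar y,W,T$ are Lipschitz in $t$, and we consider only points where all are differentiable. Put

$$a:=\|\dot r\|,\qquad b:=s\|\dot y\|,\qquad e:=\|\dot n\|.$$

The vector $n$ lies in the normal cone $N_C(y)$. Monotonicity of $N_C$ gives $\langle\dot n,\dot y\rangle\ge0$. Also $\langle n,\dot y\rangle=0$, because $t'\mapsto\langle n(t),y(t')\rangle$ is maximal at $t'=t$. We claim that almost everywhere

$$\langle\dot G,d\rangle\ge\tfrac12e^2+\tfrac\kappa4b^2. \tag{7}$$

On the set where $s=0$ we have $U=0$, so $\dot U=0$ almost everywhere on that set. There (7) follows from $d=\dot n+\dot y$. Now let $s>0$ and put

$$\beta^2:=\sum_j\frac{s^2\dot\lambda_j^2}{\vartheta_j},\qquad X^2:=b^2+\beta^2 .$$

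*Step 1: the term $W$.* Let $Q_j:=\nabla^2_{xx}g_j(x)$ and

$$H:=\nabla^2_{xx}f(x)+\sum_j\lambda_jQ_j,\qquad\bar H:=\nabla^2_{xx}f(x)+\sum_j\bar\lambda_jQ_j,\qquad k^2:=\tau\,\dot x^\top\bar H\dot x .$$

These matrices are positive semidefinite with norm at most $M$. Since $r-\tau S(y)\in N_C(\bar y)$, we have $\langle\dot r-\tau S'(y)\dot y,\dot y-\dot r\rangle\ge0$. As $A$ is skew-symmetric, this reads

$$\langle\dot r-\tau A\dot r,\dot y\rangle\ge a^2+\tau\,\dot x^\top H\dot x-\tau\,\dot r_x^\top H\dot x .$$

Furthermore,

$$\langle\dot Ar,\dot y\rangle=\dot x^\top(H-\bar H)\dot x-\sum_j\dot\lambda_j\,\dot x^\top Q_jr_x .$$

Therefore

$$\langle\dot W,\dot y\rangle\ge a^2+k^2-\tau\,\dot r_x^\top H\dot x+\tau\sum_j\dot\lambda_j\,\dot x^\top Q_jr_x. \tag{8}$$

From $\|\bar H\dot x\|^2\le M\dot x^\top\bar H\dot x$ and $\|H-\bar H\|\le Ms$ we get $\tau\|H\dot x\|\le\sqrt\theta\,k+\theta b$.

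For the last sum in (8), put $q_j:=\dot x^\top Q_j\dot x$. Then $|\dot x^\top Q_jr_x|\le s\sqrt{Mq_j}$ and $\sum_j\vartheta_jq_j\le k^2/\tau+Mb^2$. The Cauchy–Schwarz inequality gives

$$\tau\sum_j|\dot\lambda_j|\,|\dot x^\top Q_jr_x|\le\tau\sqrt M\,\beta\Big(\sum_j\vartheta_jq_j\Big)^{1/2}\le\beta(\sqrt\theta\,k+\theta b).$$

We insert both estimates into (8), minimize over $k$, and use $(a+\beta)b\le\frac14(a+\beta)^2+b^2$. This yields

$$\langle\dot W,\dot y\rangle\ge a^2-\tfrac\theta4(a+\beta)^2-\theta(a+\beta)b\ge(1-\theta)a^2-\theta X^2. \tag{9}$$

Since $\|\dot A\|\le M\|\dot x\|$, we also have $\|\dot W\|\le(1+\theta)a+\theta b$.

*Step 2: the term $T$.* Differentiation gives

$$\dot T=2\langle r,\dot r\rangle y+s^2\dot y+\Big(0,\ \Big(2\langle r,\dot r\rangle\omega_j+\frac{s^2}{\vartheta_j}(\dot\lambda_j-\dot r_{\lambda,j})\Big)_j,\ 0\Big).$$

By (6), $\|y\|\le1$ and $|\langle r,\dot r\rangle|\le sa$,

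$$\langle\dot T,\dot y\rangle\ge b^2+\beta^2-2ab-12\sqrt{n_g}\,a\beta-a\beta\ge X^2-\Gamma aX\ge\tfrac34X^2-\Gamma^2a^2,$$

$$\|\dot T\|\le4a+2b+12\sqrt{n_g}\,a+\beta+a\le\Gamma a+3X .$$

*Step 3: combination.* Steps 1 and 2 and $\theta\le\kappa/4$ give

$$\langle\dot U,\dot y\rangle\ge0.8a^2+\tfrac\kappa2X^2,\qquad\|\dot U\|\le1.02a+4\kappa X .$$

In particular, $\frac12\|\dot U\|^2\le\frac34(1.02a)^2+\frac32(4\kappa X)^2\le0.8a^2+\frac\kappa4X^2$. Hence

$$\langle\dot G,d\rangle=\langle\dot n+\dot U,\dot n+\dot y\rangle\ge e^2-e\|\dot U\|+\langle\dot U,\dot y\rangle\ge\tfrac12e^2+\tfrac\kappa4X^2,$$

which proves (7).

Since $s\|d\|\le b+2e$, inequality (7) implies $\langle\dot G,d\rangle\ge\frac\kappa8(e^2+s^2\|d\|^2)$. Finally, $\langle n,d\rangle=\langle n,\dot n\rangle$ and $\|n\|\le\|z\|$, so

$$\langle G,d\rangle^2\le(\|z\|e+1.02s\|d\|)^2\le(2+\|z\|^2)(e^2+s^2\|d\|^2).$$

This proves (5). ∎

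The next lemma connects $G$ with the solutions and with $F$.

**Lemma 3.2.** *Let Assumption 1 hold, and let $\sigma\ge0$ satisfy $\nabla^2_{xx}f\succeq\sigma I$ on the unit ball. For every $z\in\mathbb R^m$, with $\pi(z)=(x,\lambda,\mu)$,*

$$\langle G(z),z-z^*\rangle\ge\tfrac34\varrho^2+\tfrac{\tau\sigma}2\|x-x^*\|^2, \tag{10}$$

$$\|F(\pi(z))\|\le9\varrho/\tau. \tag{11}$$

*Proof.* Let $\bar l$ and $l^*$ be the linearizations at $x$ of $L(\cdot,\bar\lambda,\bar\mu)$ and $L(\cdot,\lambda^*,\mu^*)$. We have

$$S(y)-Ar=\big(\nabla_xL(x,\bar\lambda,\bar\mu),\ -g(x)-J_xg(x)(\bar x-x),\ -h(\bar x)\big),$$

and therefore

$$\langle S(y)-Ar,\bar y-z^*\rangle=\big(\bar l(\bar x)-\bar l(x^*)\big)-\big(\bar l(\bar x)-l^*(\bar x)\big)=l^*(\bar x)-\bar l(x^*).$$

Convexity and the feasibility of $x^*$ give $\bar l(x^*)\le f(x^*)-\frac\sigma2\|x-x^*\|^2$. The function $L(\cdot,\lambda^*,\mu^*)$ has minimal value $f(x^*)$, so $l^*(\bar x)\ge f(x^*)-\frac M2s^2$. Using $\langle W,r\rangle=s^2$ and $\langle r-\tau S(y),\bar y-z^*\rangle\ge0$, we obtain

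$$\langle W,y-z^*\rangle\ge(1-\tfrac\theta2)s^2+\tfrac{\tau\sigma}2\|x-x^*\|^2 .$$

For $s>0$ we have $(\lambda_j-\lambda_j^*)\log\vartheta_j\ge-2$. Indeed, if $\vartheta_j\ge1$, the left side is at least $-\frac12\log5$. If $\vartheta_j<1$, then $\lambda_j\le\bar\lambda_j+s\le2\sqrt{\vartheta_j}$, and the left side is at least $2\sqrt{\vartheta_j}\log\vartheta_j\ge-2$. Since also $\langle y,y-z^*\rangle\ge-\frac1{16}$, we get $\langle T,y-z^*\rangle\ge-2ms^2$.

Moreover, $\langle n,y-z^*\rangle\ge0$ and $\langle n,r\rangle\ge0$. With Lemma 3.1(a) it follows that

$$\langle G,z-z^*\rangle\ge\|n\|^2-\tfrac1{50}\|n\|s+(1-\tfrac\theta2-2m\kappa)s^2+\tfrac{\tau\sigma}2\|x-x^*\|^2 .$$

This implies (10).

For (11), note that $S$ is $2M$-Lipschitz on $C$. Thus

$$\xi:=r/\tau-S(y)+S(\bar y)\in S(\bar y)+N_C(\bar y),\qquad\|\xi\|\le(1/\tau+2M)s .$$

By the sum rule for normal cones, $\xi=\xi_0+t\bar y$ with $\xi_0\in S(\bar y)+N_D(\bar y)$ and $t\ge0$, where $t=0$ unless $\|\bar y\|=1$. The operator $S+N_D$ is monotone and contains $0$ at $z^*$. Hence

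$$t/2\le t\langle\bar y,\bar y-z^*\rangle\le\langle\xi,\bar y-z^*\rangle\le\tfrac32\|\xi\|,$$

so $\|\xi_0\|\le4\|\xi\|$.

We have $|\varphi(-g_j,\bar\lambda_j)|\le2|g_j|$ if $\bar\lambda_j>0$, and $\varphi(-g_j,0)=2g_j^+$. Comparing components gives $\|F(\bar y)\|\le2\|\xi_0\|$. Finally, $\varphi$ is $2$-Lipschitz in each argument, so $F$ is $6M$-Lipschitz on $C$. Therefore $\|F(y)\|\le(8/\tau+22M)s\le9s/\tau$. ∎

We can now state the main result.

**Theorem 3.1.** *Let Assumption 1 hold and choose $\kappa,\tau$ as in (2). Then the following holds for all continuous basis functions and every Borel probability measure $\nu$ on $P$.*

*(a) Problem (4) has a solution, and its optimal value is zero.*

*(b) For $u\in V$ and $\gamma:=\sqrt{2\Theta(u)}$, every $\xi\in\partial\Theta(u)$ satisfies*

$$\|\xi\|_\nu\ge\frac{\kappa}{32}\,\frac{\gamma^3}{(1+\gamma)^2}.$$

*In particular, every stationary point of (4) is a global minimum.*

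*(c) If $z^*\in V$, then every stationary point of (4) satisfies $F(\tilde z(p),p)=0$ for $\nu$-almost all $p$. In particular, if $\nu$ is uniform on $\{p_1,\dots,p_N\}$ and the rank condition holds, then $\tilde z(p_i)$ is a KKT point for every $i$.*

*Proof.* Put $\mathcal G(u):=\Pi G(u)$. By Lemma 3.1(a), $\mathcal G:V\to V$ is Lipschitz and

$$\|u-\mathcal G(u)\|_\nu=\|\Pi(u-G(u))\|_\nu\le1.04. \tag{12}$$

(a) By (12) and Brouwer's theorem, $u\mapsto u-\mathcal G(u)$ has a fixed point. At this point $\Theta$ vanishes.

(b) Let $d:=\mathcal G(u)$, so that $\|d\|_\nu=\gamma$. Let $u'\in V$ and $t>0$. We integrate (5) along the segment from $u'(p)-td(p)$ to $u'(p)$, and then over $p$. By Fubini's theorem, the Cauchy–Schwarz inequality and $d\in V$,

$$\langle\mathcal G(u')-\mathcal G(u'-td),d\rangle_\nu\ge\frac\kappa8\int_0^t\frac{\langle\mathcal G(u'-t'd),d\rangle_\nu^2}{2+\|u'-t'd\|_\nu^2}\,dt' .$$

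Since $\mathcal G$ is Lipschitz, the left side equals $\Theta(u')-\Theta(u'-td)+o(t)$ as $u'\to u$ and $t\downarrow0$. Dividing by $t$ gives

$$\Theta^\circ(u;-d)\le-\frac\kappa8\,\frac{\gamma^4}{2+\|u\|_\nu^2}.$$

By (12), $2+\|u\|_\nu^2\le4(1+\gamma)^2$. The claim now follows from $-\gamma\|\xi\|_\nu\le\langle\xi,-d\rangle_\nu\le\Theta^\circ(u;-d)$.

(c) By (b), $\Pi G(\tilde z)=0$. As $\tilde z-z^*\in V$, we get $\langle G(\tilde z),\tilde z-z^*\rangle_\nu=0$. By (10), $\varrho(\tilde z)=0$ almost everywhere. Hence $\tilde z=\pi(\tilde z)$ almost everywhere, and (11) gives $F(\tilde z)=0$. Under the rank condition $V$ is the whole space, so $z^*\in V$. ∎

The objective $\Theta$ couples the test parameters through $\Pi$. For regular problems we can avoid this coupling and obtain convexity as well. In the rest of this section $z=(x,v)$ is a general point, with $v=(\lambda,\mu)$. Define

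$$Y:=\big(\nabla_xL,\ h,\ g^+,\ (-\lambda)^+,\ (\lambda_jg_j)_j\big),\qquad E:=\frac{\|Y\|^2}{5-\|v\|^2}\quad(\|v\|^2<5),$$

$$L_c:=f+\tfrac12\|h\|^2+\frac1{2c}\Big(\|(\lambda+cg)^+\|^2+\|\mu+ch\|^2-\|v\|^2\Big).$$

Fix a smooth function $\chi$ with $\chi(z)=1$ for $\|z\|\le1$ and $\chi(z)=0$ for $\|z\|\ge2$. Put

$$\ell(z,p):=\chi(z)\big(L_c(z,p)+\eta E(z,p)\big)+\zeta\big((\|z\|-\tfrac12)^+\big)^2,$$

where the first summand is zero for $\|z\|\ge2$, and consider

$$\min_w\int_P\ell(\tilde z(p),p)\,d\nu. \tag{13}$$

Adding a KKT residual to an augmented Lagrangian is the idea of Di Pillo and Grippo [6]; see also [7]. The use of linear independence in Step 1 below follows Glad and Polak [10]. Convex differentiable exact reformulations are known for composite problems with a quadratic smooth part [13] and, under suitable conditions, for affine equality constraints [15]. Here we obtain joint strong convexity in the primal and dual variables with nonlinear inequalities. Strict complementarity is not required.

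**Theorem 3.2.** *Let Assumption 1 hold, and let the third derivatives of $f$ and $g$ in $x$ exist and be continuous in $(x,p)$. Assume for every $p\in P$ that*

- *$\nabla^2_{xx}f(x,p)$ is positive definite on the kernel of $J_xh$ for all $\|x\|\le1$;*
- *the gradients of the equations and of the active inequalities are linearly independent at $x^*(p)$.*

*Let $\eta>0$ be sufficiently small, then $c$ sufficiently large, and then $\zeta$ sufficiently large. There are $a_0,a_1>0$ such that, for every $p\in P$, the function $\ell(\cdot,p)$ is $a_0$-strongly convex on $\mathbb R^m$, has an $a_1$-Lipschitz gradient, and is minimized at $z^*(p)$.*

*Consequently, for every basis and every $\nu$, the objective of (13) is differentiable and strongly convex on $V$, and every stationary point is a global minimum. The thresholds and $a_0,a_1$ do not depend on the basis or on $\nu$.*

*Proof.* By compactness there is $\sigma_0>0$ with $\nabla^2_{xx}(f+\frac12\|h\|^2)\succeq\sigma_0I$ for $\|x\|\le1$ and $p\in P$. In particular, $x^*(p)$ is the only solution of (1) in the unit ball. The functions $E$ and $L_c$ have Lipschitz gradients on $\|z\|\le2$, uniformly in $p$.

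*Step 1: $E$ is strongly convex in $v$ on $\|z\|\le1$.* Fix $x$ and move $v$ along a direction $d_v=(d_\lambda,d_\mu)$. Then $Y$ is piecewise affine. Let $q:=5-\|v\|^2\in[4,5]$. Except at finitely many points,

$$\ddot E=\frac2q\Big\|\dot Y-\frac{\dot q}qY\Big\|^2+\frac2{q^2}\|Y\|^2\|d_v\|^2 .$$

Since $|\dot q|\le2\|d_v\|$, this gives $\|\dot Y\|^2\le5\ddot E$ and $\|Y\|^2\|d_v\|^2\le13\ddot E$. Hence

$$18\ddot E\ge\|\nabla_xg\,d_\lambda+\nabla_xh\,d_\mu\|^2+\sum_jg_j^2d_{\lambda,j}^2+\|Y\|^2\|d_v\|^2 .$$

The right side is continuous in $(z,p,d_v)$. It is positive for $d_v\neq0$. This is clear if $Y\ne0$. If $Y=0$, then $z$ is a KKT point, so $x=x^*(p)$ and linear independence applies. By compactness, $\ddot E\ge\alpha\|d_v\|^2$ with a uniform $\alpha>0$.

*Step 2: the Hessian of $\ell$.* Lipschitz gradients are differentiable almost everywhere. Let $\Lambda$ be a uniform Lipschitz constant of $\nabla E$ on the unit ball, and put $\Lambda':=\Lambda+2\Lambda^2/\alpha$. At almost every point of the unit ball, for all $d=(d_x,d_v)$,

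$$d^\top\nabla^2E\,d\ge\alpha\|d_v\|^2-2\Lambda\|d_x\|\|d_v\|-\Lambda\|d_x\|^2\ge\tfrac\alpha2\|d_v\|^2-\Lambda'\|d_x\|^2 .$$

The functions $\|(\lambda+cg)^+\|^2$, $\|\mu+ch\|^2$ and $((\|z\|-\frac12)^+)^2$ are convex in $z$. Therefore

$$d^\top\nabla^2\ell\,d\ge(\sigma_0-\eta\Lambda')\|d_x\|^2+\Big(\frac{\eta\alpha}2-\frac1c\Big)\|d_v\|^2 .$$

For $\eta\le\sigma_0/(2\Lambda')$ and $c\ge4/(\eta\alpha)$, this is at least $a_0\|d\|^2$ with $a_0:=\min\{\sigma_0/2,\eta\alpha/4\}$.

The gradient of $\chi(L_c+\eta E)$ has a uniform Lipschitz constant $\Lambda_1$ on $\mathbb R^m$. For $\|z\|>1$, the Hessian of $(\|z\|-\frac12)^2$ is at least $I$. Hence $\zeta\ge\Lambda_1+a_0$ gives $\nabla^2\ell\succeq a_0I$ almost everywhere in $\mathbb R^m$. The gradient of $\ell$ is Lipschitz with constant $a_1:=\Lambda_1+2\zeta$. Mollification now shows that $\ell$ is $a_0$-strongly convex.

*Step 3: the minimizer.* At $z^*(p)$ we have $Y=0$, $h=0$ and $(\lambda+cg)^+=\lambda$. Thus $\nabla E$ and $\nabla L_c$ vanish there. Since $\|z^*(p)\|\le\frac12$, so does $\nabla\ell$. The statements on (13) follow by integration over $p$. ∎

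## 4 Error Estimate

Without the rank condition, the KKT conditions can in general not be met at all test parameters. The natural benchmark is then the best approximation error

$$\delta_\nu:=\min_{u\in V}\|z^*-u\|_\nu .$$

It is the error of a least-squares fit to the exact solutions, which neither method uses.

**Theorem 4.1.** *(a) In the setting of Theorem 3.1, let $\tilde z\in V$, $\gamma:=\sqrt{2\Theta(\tilde z)}$ and $\Delta:=\delta_\nu+2\sqrt{\gamma(1+\gamma)}$. Then*

$$\|\tilde z-\pi(\tilde z)\|_\nu\le2\Delta,\qquad\|F(\pi(\tilde z))\|_\nu\le\frac{18}\tau\Delta .$$

*If $\nabla^2_{xx}f\succeq\sigma I$ with $\sigma>0$ for all $\|x\|\le1$ and $p\in P$, then also*

$$\|\tilde x-x^*\|_\nu\le\frac2{\sqrt{\tau\sigma}}\,\Delta .$$

*At every stationary point of (4) these estimates hold with $\Delta=\delta_\nu$.*

*(b) In the setting of Theorem 3.2, every stationary point of (13) satisfies*

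$$\|\tilde z-z^*\|_\nu\le\sqrt{a_1/a_0}\;\delta_\nu .$$

*Proof.* (a) By (12) and Lemma 3.1(a),

$$\langle G(\tilde z),\tilde z-z^*\rangle_\nu=\langle\Pi G(\tilde z),\tilde z-\Pi z^*\rangle_\nu+\langle G(\tilde z),\Pi z^*-z^*\rangle_\nu\le2\gamma(1+\gamma)+\tfrac32\|\varrho(\tilde z)\|_\nu\,\delta_\nu .$$

Let $\hat x$ be the primal part of $\pi(\tilde z)$. We integrate (10), with $\sigma=0$ in the merely convex case, and complete the square:

$$\tfrac34\big(\|\varrho(\tilde z)\|_\nu-\delta_\nu\big)^2+\tfrac{\tau\sigma}2\|\hat x-x^*\|_\nu^2\le\tfrac34\delta_\nu^2+2\gamma(1+\gamma)\le\tfrac34\Delta^2 .$$

Thus $\|\varrho(\tilde z)\|_\nu\le2\Delta$. The first two estimates follow from $\|n\|\le\varrho$ and (11). For $\sigma>0$ we also get

$$\|\tilde x-x^*\|_\nu\le\Big(2+\sqrt{3/(2\tau\sigma)}\Big)\Delta .$$

This gives the third estimate, because $\tau\sigma\le\theta\le1/4000$. At a stationary point, $\gamma=0$ by Theorem 3.1.

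(b) Since $\tilde z$ minimizes (13) and $\nabla\ell$ vanishes at $z^*$,

$$\frac{a_0}2\|\tilde z-z^*\|_\nu^2\le\int\big(\ell(\tilde z)-\ell(z^*)\big)d\nu\le\int\big(\ell(\Pi z^*)-\ell(z^*)\big)d\nu\le\frac{a_1}2\delta_\nu^2 .\qquad∎$$

Allowing $N>K$ lets finitely many test parameters control the mean-square error over all of $P$. We use the sampling scheme that Cohen and Migliorati [4] introduced for fitting known function values.

Let $\nu_0$ be a Borel probability measure on $P$. Assume that the $\Psi_k$ are linearly independent in $L^2(\nu_0)$ and have no common zero. Let $\phi=(\phi_1,\dots,\phi_K)^\top$ now be an $L^2(\nu_0)$-orthonormal basis of their span. Draw $p_1,\dots,p_N$ independently from $K^{-1}\|\phi\|^2d\nu_0$, and let $\nu$ give $p_i$ a mass proportional to $\|\phi(p_i)\|^{-2}$.

**Corollary 4.1.** *Assume the strongly convex case of Theorem 4.1(a), and put $c_*:=2/\sqrt{\tau\sigma}$. Let $0<\varepsilon<1$ and $N\ge7K\log(2K/\varepsilon)$. With probability at least $1-\varepsilon$, every stationary point of (4) satisfies*

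$$\|\tilde x-x^*\|_{\nu_0}\le\Big(1+\frac{2(1+c_*)}{\sqrt\varepsilon}\Big)\delta_{\nu_0}.$$

*In the setting of Theorem 3.2, the same bound holds for $\|\tilde z-z^*\|_{\nu_0}$ at stationary points of (13), with $c_*:=\sqrt{a_1/a_0}$.*

*Proof.* Put $\|u\|_N^2:=\frac KN\sum_i\|u(p_i)\|^2/\|\phi(p_i)\|^2$. This is a multiple of $\|u\|_\nu^2$, and its expectation for fixed $u$ is $\|u\|_{\nu_0}^2$.

The Gram matrix of $\phi$ for $\|\cdot\|_N$ is a sum of independent positive semidefinite matrices of norm $K/N$, and its expectation is $I$. For such a sum, the matrix Chernoff inequality [16, Theorem 1.1] bounds the probability of an eigenvalue below $\frac12$ by $K(2/\mathrm e)^{N/(2K)}$. This is at most $\varepsilon/2$. Outside this event, $\|u\|_{\nu_0}\le\sqrt2\|u\|_N$ for all combinations $u$ of the basis functions.

Let $u^0$ be the best approximation of $z^*$ for $\nu_0$, with primal part $x^0$. By Markov's inequality, $\|z^*-u^0\|_N\le\sqrt{2/\varepsilon}\,\delta_{\nu_0}$ with probability at least $1-\varepsilon/2$. Theorem 4.1 gives $\|\tilde x-x^*\|_N\le c_*\|z^*-u^0\|_N$. If both good events occur, then

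$$\|\tilde x-x^*\|_{\nu_0}\le\delta_{\nu_0}+\sqrt2\,\|\tilde x-x^0\|_N\le\delta_{\nu_0}+\sqrt2(1+c_*)\|z^*-u^0\|_N ,$$

which is the claim. The proof for (13) is the same, with all components in place of the primal ones. ∎

## 5 Examples

The following examples are analytical; we report no numerical experiments. The normalization of Section 2 is understood.

**Example 5.1 (Quadratic constraint).** The problem

$$\min_x\ 2x_1^2+3x_2^2+\tfrac{28}5x_1-px_2\quad\text{s.t.}\quad x_1^2+x_2^2\le8$$

is used in [5, Example 3.2] to exhibit non-optimal stationary points of $R$. Its objective is strongly convex, and the constraint gradient has constant nonzero norm on the boundary. So the KKT points are bounded on every compact $P$, and Theorems 3.1 and 3.2 both apply. Neither (4) nor (13) has a non-optimal stationary point, whatever $N$ and $K$ are. ◇

**Example 5.2 (LP).** The linear program of [5, Example 5.1] on $P=[-2400,2400]$ has a piecewise affine solution and a piecewise constant choice of multipliers, with three breakpoints. Let $\nu$ be uniform on $P$, and use $K$ hat functions on a uniform grid. The nodal interpolant of $z^*$ is bounded and differs from $z^*$ on at most six cells. Hence $\delta_\nu=O(K^{-1/2})$. By Theorem 4.1, every stationary point of (4) satisfies $\|F(\pi(\tilde z))\|_\nu=O(K^{-1/2})$, although the multipliers jump. ◇

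**Example 5.3 (The term $T$ cannot be omitted).** Consider $\min x$ subject to $-x\le0$, with $N=K=1$ and $\Psi_1=1$. For $x$ near $\frac12$ and $0<\lambda<\tau x$, we have $n=0$, $r=(\tau(1-\lambda),\lambda)$ and

$$W=\big(\tau,\ \lambda-\tau^2(1-\lambda)\big).$$

Thus $\|n+W\|^2$ has a local minimum of value $\tau^2>0$ at $\big(\frac12,\tau^2/(1+\tau^2)\big)$. This is not a KKT point. ◇

## 6 Conclusion and Outlook

The restriction $N\le K$ in [5, Theorem 3.1] is unavoidable for the objective used there. For convex programs with $C^2$ data and a known bound on a selection of KKT points, problem (4) removes it, together with the definiteness and linear independence hypotheses. Its stationary points are global minima, and their projected KKT residual is of the order of the best approximation error. Under the stronger hypotheses of Theorem 3.2, the approximation is the solution of one differentiable, strongly convex problem.

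We have not treated nonconvex programs with $N>K$. It also remains open whether the constants in (2) and (13) can be chosen adaptively without losing the guarantees, and how the two objectives compare in computations.
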